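# On the Complexity of ATL\* Satisfiability over Open and Turn-Based Game Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** ATL\* module checking is 3EXPTIME-complete, while ATL\* satisfiability over concurrent game structures is 2EXPTIME-complete. We ask how hard it is to decide whether a specification passes module checking for *every* open system. We show that this problem, whose input contains no system, is still 3EXPTIME-complete for each fixed set of at least two agents. The same holds for ATL\* satisfiability over turn-based games. Both results are instances of a dichotomy. Fix the sets of agents that may move simultaneously (a family closed under subsets) and the coalitions that may occur in formulas (including the empty and the full one). Then satisfiability is 2EXPTIME-complete or 3EXPTIME-complete, according to an explicit combinatorial criterion. In the hard cases, some formulas have only models of at least triply exponential size. Finally, turn-based satisfiability drops to 2EXPTIME if each agent must get a turn in every $D$ consecutive steps, with $D$ given in binary. We use the standard semantics with perfect information and perfect recall. Action sets are finite, but no bound on their size is given.

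## 1 Introduction

*Module checking* [KV96] is a method for verifying open systems against branching-time specifications. The environment may disable some of the transitions that leave the states it controls, and the specification must hold in every tree obtained in this way. Jamroga and Murano [JM15] extended the method to multi-agent systems and to the alternating-time logics ATL and ATL\* [AHK02]. Systems are then modeled by *open* concurrent game structures, in which the environment never moves at the same time as another agent.

Bozzelli and Murano [BM17] proved that ATL\* module checking is 3EXPTIME-complete. A doubly exponential bound had been claimed earlier, on the basis of Schewe's theorem that ATL\* satisfiability is 2EXPTIME-complete [Sch08]. Schewe *widens* a model by copying subtrees, so that different strategies can use different copies. As explained in [BM17], this does not carry over to module checking, where all copies of a subtree of the given system would have to be pruned alike.

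This explanation suggests that the third exponential is due to the given system, and that it should disappear when no system is given. In this paper we consider the corresponding question: *does a given specification pass module checking for every open system?* Such a specification is useless as a requirement, so one would like to detect it. Pruning plays no role here. The question is whether the negated specification has an open model, and copying subtrees is allowed. For two agents, it is the satisfiability problem over turn-based games.

The third exponential does not disappear. For a fixed set of at least two agents, we prove the following.

- ATL\* satisfiability is 3EXPTIME-complete over open structures and over turn-based structures. In fact, it suffices to forbid any one set of two or more agents from moving simultaneously. By the time hierarchy theorem, turn-based satisfiability has no polynomial-time reduction to concurrent satisfiability.
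- If the coalitions in formulas are restricted as well, with the two path quantifiers always available, every resulting problem is complete for 2EXPTIME or for 3EXPTIME, and we determine which (Theorem 1). Over open structures, the hard case occurs exactly when the set containing only the environment is the intersection or the difference of two permitted coalitions.
- If each agent of a turn-based game must get a turn in every $D$ consecutive steps, satisfiability of $\Phi$ is decidable in time $2^{(D\cdot 2^{|\Phi|})^{O(1)}}$. Thus strictly alternating two-player games are exponentially easier than arbitrary turn-based ones.

The common reason is that widening can separate the strategies of a coalition only at states where that coalition moves. In the hard cases, a formula can keep a coalition waiting for as long as it likes.

**Related work.** For turn-based ATL\* satisfiability, 2EXPTIME-hardness is inherited from CTL\* [VS85], and a 3EXPTIME upper bound follows easily from the automata of [BM17, SF06]. To our knowledge, the gap had not been closed. Laroussinie and Markey [LM13] studied turn-based satisfiability for ATL with strategy contexts and for Strategy Logic. There the restriction has the opposite effect: it makes an undecidable problem decidable, with non-elementary complexity. Over concurrent structures, Schewe's bound extends to one-goal Strategy Logic [MMPV17].

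The closest lower bounds are those for finite-state and pushdown ATL\* module checking [BM17, BMP20]. The reduction in [BM17] relies on the module to ensure that siblings have distinct labels. No ATL\* formula can ensure this, so we need a different way of comparing configurations. We keep their two-level counters and cell triples, and we use side branches as in [VS85]. Our doubly exponential bounds refine Schewe's widening. They also use a voting construction in the style of those for coalition logic and ATL [Pau02, WLWW06].

## 2 Preliminaries

Throughout, $Ag$ is a fixed finite nonempty set of agents, and constants in $O(\cdot)$ may depend on it. We write $[i,j]$ for $\{i,\dots,j\}$.

### 2.1 Concurrent Game Structures

**Definition 1.** A *concurrent game structure* (CGS) is a tuple $\mathcal G=\langle S,s_0,Lab,Ac,\tau\rangle$. Here $S$ is a countable set of states, $s_0$ is the initial state, and $Lab$ labels states with sets of atomic propositions. For each state $s$ and agent $a$, $Ac(s,a)$ is a nonempty subset of a finite set of actions, which may depend on $\mathcal G$. For $A\subseteq Ag$, an *$A$-decision* at $s$ is an element of $\prod_{a\in A}Ac(s,a)$. It is *full* if $A=Ag$. The function $\tau$ maps $s$ and a full decision at $s$ to a state.

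As in [AHK02], the available full decisions form a product. The definition in [BM17] also allows other sets of decisions, which makes no difference for turn-based structures.

We write $out(s,d_A)$ for the set of states $\tau(s,d)$ such that $d$ extends $d_A$, and $Succ(s)$ for the set of all successors of $s$. Unreachable states are always discarded. A *play* is an infinite path, and a *track* is a finite nonempty path. A *strategy* for $A$ maps each track to an $A$-decision at its last state. Its *outcomes* from $s$ are the plays from $s$ that are consistent with it.

Agent $a$ is *active* at $s$ if $|Ac(s,a)|>1$, and *passive* otherwise. Let $act(s)$ be the set of active agents.

**Definition 2.** A *discipline* is a family $\mathcal K\subseteq 2^{Ag}$ that is closed under subsets and contains all singletons. A *$\mathcal K$-CGS* is a CGS with $act(s)\in\mathcal K$ for all states $s$.

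Requiring singletons loses nothing, since an agent that is never active can be deleted. The *turn-based* discipline consists of the sets with at most one element. For a distinguished agent $env$, the *open* discipline consists of $\{env\}$ and the subsets of $Ag\setminus\{env\}$.

### 2.2 The Logic ATL\*

Formulas are given by

$$\varphi::=\mathtt{true}\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi .$$

They are evaluated on plays. The temporal operators, including the derived $\mathsf F$ and $\mathsf G$, have their LTL meaning. A *basic* formula $\langle\!\langle A\rangle\!\rangle\psi$ holds at a state $s$, and on all plays from $s$, if $A$ has a strategy whose outcomes from $s$ all satisfy $\psi$. We write $\mathsf A$ for $\langle\!\langle\emptyset\rangle\!\rangle$ and $\mathsf E$ for $\langle\!\langle Ag\rangle\!\rangle$.

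A *state formula* is a Boolean combination of propositions and basic formulas. A CGS is a *model* of it if it holds at the initial state. We denote by $[\psi]$ the LTL formula obtained by reading the maximal basic subformulas of $\psi$ as propositions.

A basic formula $\beta=\langle\!\langle A\rangle\!\rangle\psi$ gives rise to two *obligations*:

| obligation | goal | owner | $Y\subseteq Succ(s)$ is *forceable* at $s$ if |
|---|---|---|---|
| $\beta^+$ | $\psi$ | $A$ | $out(s,d_A)\subseteq Y$ for some $d_A$ |
| $\beta^-$ | $\neg\psi$ | $Ag\setminus A$ | $out(s,d_A)\cap Y\neq\emptyset$ for all $d_A$ |

The set $Succ(s)$ is always forceable. If no agent of the owner is active at $s$, it is the only forceable set.

A *witness* for an obligation $o$ at $s$ is a nonempty prefix-closed set $W$ of tracks from $s$ with two properties:

- for each $\rho\in W$, the set $\{s'\mid\rho s'\in W\}$ is forceable for $o$ at the last state of $\rho$;
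- each play whose nonempty prefixes all lie in $W$ satisfies the goal of $o$.

**Fact 1.** *A basic formula $\beta$ holds at $s$ iff $\beta^+$ has a witness at $s$. It fails at $s$ iff $\beta^-$ has a witness at $s$.*

The first statement rephrases the semantics. The second is the existence of counter strategies, which follows from determinacy; see [Sch08] and [BM17, Remark 1].

### 2.3 Satisfiability and Reactive Validity

A *vocabulary* is a family $\mathcal C\subseteq 2^{Ag}$ containing $\emptyset$ and $Ag$. The problem $\mathrm{SAT}(\mathcal K,\mathcal C)$ asks whether a given state formula, with all its coalitions in $\mathcal C$, has a model that is a $\mathcal K$-CGS.

A *strategy tree* of an open CGS is obtained from its unwinding as follows. At each node where $env$ is active, keep a nonempty set of children, together with the actions that lead to them. Module checking asks whether all strategy trees of a finite open CGS satisfy a state formula. We call the formula *reactively valid* if the answer is positive for every finite open CGS.

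**Definition 3.** Let $\mathcal K$ be a discipline and $\mathcal C$ a vocabulary.

- A *region* is a set $A\cap A'$ or $A\setminus A'$ with $A,A'\in\mathcal C$.
- A *side* is a nonempty set $A$ or $Ag\setminus A$ with $A\in\mathcal C$. Every side is a region.
- The *profile* $prof(P)$ of a set $P\subseteq Ag$ is the set of regions that meet $P$.
- A set $P\in\mathcal K$ is *dominant* if there is no $P'\in\mathcal K$ with $prof(P)\subsetneq prof(P')$. Dominant sets are nonempty, since $\mathcal K$ contains the singletons.

The pair $(\mathcal K,\mathcal C)$ is *balanced* if every dominant set meets every side.

**Theorem 1.** *For each discipline $\mathcal K$ and vocabulary $\mathcal C$, the problem $\mathrm{SAT}(\mathcal K,\mathcal C)$ is 2EXPTIME-complete if $(\mathcal K,\mathcal C)$ is balanced, and 3EXPTIME-complete otherwise.*

The upper bounds are Theorems 2 and 4, and 3EXPTIME-hardness is Theorem 5. For 2EXPTIME-hardness, recall that CTL\* satisfiability is 2EXPTIME-hard [VS85] and that CTL\* has the finite model property [ES84]. A finite Kripke structure becomes a $\mathcal K$-CGS when one agent makes all choices.

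**Corollary 1.** *Let $|Ag|\ge2$.*

1. *Satisfiability of full ATL\* over $\mathcal K$-CGS is 3EXPTIME-complete for every discipline $\mathcal K\neq2^{Ag}$. This includes the turn-based and the open discipline.*
2. *For a vocabulary $\mathcal C$, satisfiability over open CGS and reactive validity are both 3EXPTIME-complete if $\{env\}$ is a region, and both 2EXPTIME-complete otherwise. In particular, reactive validity of full ATL\* is 3EXPTIME-complete.*

*Proof.* (1) Every singleton is a side, so only $Ag$ meets all sides. But $Ag\notin\mathcal K$.

(2) Suppose that $\{env\}$ is not a region. Then $Ag\setminus\{env\}$ meets every nonempty region. Hence every dominant set does, and the pair is balanced.

Suppose that $\{env\}$ is a region. No other member of the open discipline meets this region, so $\{env\}$ is dominant. Moreover, $\mathcal C$ must contain some $A\notin\{\emptyset,Ag\}$, and one of the sides $A$ and $Ag\setminus A$ misses $\{env\}$. So the pair is not balanced.

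Finally, $\Phi$ is reactively valid iff $\neg\Phi$ has no open model. Indeed, strategy trees are open CGS. Conversely, if $\neg\Phi$ has an open model, it has a finite one by Theorem 2, and the unwinding of that model is one of its strategy trees. ∎

For example, let $Ag=\{env,a,b\}$. With the coalitions $\emptyset,\{a\},\{b\},Ag$, reactive validity is 2EXPTIME-complete. Adding $\{a,b\}$ makes it 3EXPTIME-complete.

## 3 Decision procedures

Subsection 3.1 gives the triply exponential bound for all disciplines. Subsection 3.2 improves it when the owners of obligations never wait long for a turn. Subsection 3.3 shows that, for balanced pairs, they need not wait at all.

### 3.1 Parity ACG over scheduled structures

A parity *alternating automaton over CGS* (ACG) [SF06] maps an automaton state and a letter to a positive Boolean combination of atoms $(q,\Box,A)$ and $(q,\Diamond,A)$. At a state $s$ of the input, a run chooses a set of atoms that satisfies this combination.

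- For $(q,\Box,A)$, it sends copies in state $q$ to all of $out(s,d_A)$, for some $d_A$.
- For $(q,\Diamond,A)$, it sends a copy in state $q$ to some member of $out(s,d_A)$, for each $d_A$.

All infinite branches of the run must satisfy the parity condition. By *size* we mean the length of the whole description, including the alphabet and the transition table. We use two published results.

**Fact 2** ([SF06]). *Nonemptiness of a parity ACG of size $m$ is decidable in time $2^{m^{O(1)}}$. A nonempty parity ACG accepts a finite CGS.*

**Fact 3** ([BM17, Theorem 1]). *For a state formula $\Phi$, one can construct in doubly exponential time a parity ACG with the following property. A tree-shaped CGS is a model of $\Phi$ iff it is accepted for some extension of its labeling by basic subformulas of $\Phi$.*

A *$\mathcal K$-schedule* of a CGS is a map $turn:S\to\mathcal K\setminus\{\emptyset\}$ such that $act(s)\subseteq turn(s)$ for all $s$. A CGS has such a schedule iff it is a $\mathcal K$-CGS. An ACG over $\Sigma\times(\mathcal K\setminus\{\emptyset\})$ reads a scheduled CGS by taking $turn(s)$ as the second component of the letter at $s$.

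**Lemma 1.** *For such an ACG $\mathcal A$, one can decide in exponential time whether it accepts a $\mathcal K$-scheduled CGS. If it does, it accepts a finite one.*

*Proof.* For each nonempty $P\in\mathcal K$, fix a map $h_P:Ag\to P$ that is the identity on $P$. Obtain $\mathcal A'$ from $\mathcal A$ by replacing each coalition $A$ with $h_P^{-1}(A)$ in the transitions on letters $(\sigma,P)$. These two coalitions have the same intersection with $P$, so $\mathcal A$ and $\mathcal A'$ agree on scheduled CGS.

Conversely, suppose that $\mathcal A'$ accepts a finite CGS $\mathcal G'$, whose second labels need not form a schedule. At each state with second label $P$, let the actions of an agent $a\in P$ be the $h_P^{-1}(a)$-decisions of $\mathcal G'$, and make all other agents passive. The result is a finite scheduled CGS. Its $A$-decisions correspond to the $h_P^{-1}(A)$-decisions of $\mathcal G'$, with the same sets of successors. Hence $\mathcal A$ accepts it. Now apply Fact 2 to $\mathcal A'$. ∎

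We apply Lemma 1 to the automaton of Fact 3, which ignores the schedule. Since unwinding preserves truth and acceptance, this gives:

**Theorem 2.** *$\mathrm{SAT}(\mathcal K,\mathcal C)$ is in 3EXPTIME. A state formula that holds in some $\mathcal K$-CGS holds in a finite one.*

### 3.2 Upper bound for bounded delay

Let $\mathcal B$ be a family of nonempty sets of agents. A schedule has *delay $D$ for $\mathcal B$* if, for each $B\in\mathcal B$, every track of $D$ states contains a state $s$ with $turn(s)\cap B\ne\emptyset$.

**Theorem 3.** *Let $\Phi$ be a state formula, let $D\geq1$, and let $\mathcal B$ contain all nonempty owners of obligations of basic subformulas of $\Phi$. One can decide in time $2^{(D\cdot2^{|\Phi|})^{O(1)}}$ whether $\Phi$ has a model with a $\mathcal K$-schedule of delay $D$ for $\mathcal B$.*

In Schewe's construction, agents announce whether they are starting a new witness or continuing an old one. Here they can do so only at their turns. Several witnesses may have started since the previous turn, and we tell them apart by their age.

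A *ticket* is a pair $(o,k)$, where $o$ is an obligation of a basic subformula of $\Phi$ and $k\in[0,D-1]\cup\{\infty\}$. Consider a scheduled CGS in which each state is also labeled with a set of basic subformulas and *carries* at most $|Ag|$ tickets. We use the following terms.

- $\beta^+$ is *due* at the states labeled with $\beta$, and $\beta^-$ is due at all other states.
- A state $x$ is an *$o$-turn* if $turn(x)$ meets the owner of $o$.
- The *$o$-age* of a track $x_0\dots x_t$ is $t$ if none of $x_0,\dots,x_{t-1}$ is an $o$-turn, and $\infty$ otherwise.
- A track or play $x_0x_1\dots$ is *$o$-ticketed* if, for each of its steps $x_tx_{t+1}$ such that $x_t$ is an $o$-turn, $x_{t+1}$ carries $(o,k)$, where $k$ is the $o$-age of $x_0\dots x_t$.

If the owner of $o$ is empty, all tracks are $o$-ticketed and ages are irrelevant. Otherwise, delay $D$ ensures that finite $o$-ages are at most $D-1$.

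**Definition 4.** Such a structure is a *certificate* if the following hold.

- **(W1)** The initial label satisfies $[\Phi]$, and the schedule has delay $D$ for $\mathcal B$.
- **(W2)** For each $o$-ticketed track $\rho$ from a state where $o$ is due, the set $\{y\mid\rho y\text{ is an }o\text{-ticketed track}\}$ is forceable for $o$.
- **(W3)** The labeling of each $o$-ticketed play from a state where $o$ is due satisfies $[\psi]$, where $\psi$ is the goal of $o$.

**Lemma 2.** *$\Phi$ has a model with a $\mathcal K$-schedule of delay $D$ for $\mathcal B$ iff there is a certificate.*

*Proof.* Take a certificate. We show by induction on $\beta$ that $\beta$ holds exactly at the states labeled with it. Let $o\in\{\beta^+,\beta^-\}$ be due at $x$. By (W2), (W3) and the induction hypothesis, the $o$-ticketed tracks from $x$ form a witness for $o$. Fact 1 completes the induction step. By (W1), the certificate is a model of the required kind.

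Conversely, let $\mathcal G$ be a model with such a schedule. Label its states with the basic subformulas that they satisfy. By Fact 1, we can fix a witness $W_{o,s}$ whenever $o$ is due at $s$.

*The tree.* We build a tree in which each node $x$ lies over a state $\bar x$ of $\mathcal G$ and inherits its label and its turn. The root lies over $s_0$. At $x$, each agent $a\in turn(x)$ chooses an action in $Ac(\bar x,a)$ and *bids* for one ticket or for none. The other agents are passive. Each full decision leads to a child of its own, which lies over the successor of $\bar x$ determined by the chosen actions. Condition (W1) holds.

*The tickets.* Fix a linear order on $Ag$. At an $o$-turn $x$, the *speaker* of $o$ is the least agent of $turn(x)$ in the owner of $o$. An ancestor $z$ of $x$, possibly $x$ itself, *holds* $(o,k)$ at $x$ if $o$ is due at $z$ and the track from $z$ to $x$ is $o$-ticketed and has $o$-age $k$.

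We assign tickets from the root downwards. A child $y$ of $x$ carries $(o,k)$ iff:

1. $x$ is an $o$-turn, and the speaker of $o$ bids for $(o,k)$ in the decision leading to $y$; and
2. for some $z$ that holds $(o,k)$ at $x$, the track from $z$ to $y$ lies over a member of $W_{o,\bar z}$.

By item 1, a node carries at most $|Ag|$ tickets, and at most one for each obligation.

*At each node $x$, a ticket has at most one holder.* For finite $k$, a holder of $(o,k)$ is at distance $k$ from $x$. Suppose that $z$ and $z'$ both hold $(o,\infty)$ at $x$, with $z$ a proper ancestor of $z'$. Let $u$ be the first $o$-turn on the track from $z'$ to $x$. Then $u\ne x$, so $u$ has a child $y$ on this track. This child carries $(o,k')$, where $k'$ is the distance from $z'$ to $u$. It also carries $(o,k'')$, where $k''$ is the $o$-age of the track from $z$ to $u$. But $k''$ is either $\infty$ or a number greater than $k'$. So $y$ carries two tickets for $o$, a contradiction.

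*Condition (W3).* Let $o$ be due at $z$. We claim that every $o$-ticketed track from $z$ lies over a member of $W_{o,\bar z}$, and we argue by induction on its length. For a step from an $o$-turn, use item 2 and the uniqueness of the holder. For a step from any other node $x$, no agent of the owner is active at $\bar x$, so the witness allows all successors of $\bar x$. This proves the claim, and (W3) follows.

*Condition (W2).* Let $\rho$ be an $o$-ticketed track from $z$ to $x$, lying over $\bar\rho$. If $x$ is not an $o$-turn, all extensions of $\rho$ by one step are $o$-ticketed, and we are done. Otherwise, let $k$ be the $o$-age of $\rho$. The set $Y=\{s\mid\bar\rho s\in W_{o,\bar z}\}$ is forceable for $o$ at $\bar x$. The track $\rho y$ is $o$-ticketed whenever $\bar y\in Y$ and the speaker bids for $(o,k)$.

Let $A$ be the coalition in the basic formula of $o$. If $o$ is positive, the speaker is in $A$, so $A$ can force both conditions. If $o$ is negative, the speaker is outside $A$, so every $A$-decision has a full extension that meets both conditions. ∎

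*Proof of Theorem 3.* By Lemmas 1 and 2, it suffices to construct, in time $(D\cdot2^{|\Phi|})^{O(1)}$, an ACG that recognizes the certificates among the scheduled structures. The alphabet respects this bound, because a state carries at most $|Ag|$ tickets. Condition (W1) needs a test at the initial state and, for each $B\in\mathcal B$, a counter up to $D$.

A *tracker* for $o$ moves to all successors and stores the $o$-age of its track. (It stores nothing if the owner is empty.) After a step from an $o$-turn, it stops and accepts if the new state lacks the required ticket. It therefore follows exactly the $o$-ticketed tracks. At each state where $o$ is due, the automaton starts two trackers.

The first checks (W2), and all its infinite branches accept. At each $o$-turn, it also requires the atom $(q_{o,k},\Box,A)$ if $o$ is positive, and $(q_{o,k},\Diamond,A)$ if $o$ is negative. Here $A$ is the coalition of $o$, $k$ is the stored age, and $q_{o,k}$ tests whether the state it reads carries $(o,k)$.

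The second checks (W3). It runs in product with a universal co-Büchi word automaton for $[\psi]$, where $\psi$ is the goal of $o$. This is the dual of a Büchi automaton for $\neg[\psi]$, which has $2^{O(|\Phi|)}$ states [VW94]. ∎

**Corollary 2.** *The following problem is 2EXPTIME-complete: given $\Phi$ and a number $D$ in binary, does $\Phi$ have a model with a turn-based schedule in which every agent gets a turn in every $D$ consecutive states? In particular, satisfiability over strictly alternating two-player games is 2EXPTIME-complete.*

*Proof.* Apply Theorem 3, with $\mathcal B$ the family of all nonempty sets of agents. Hardness holds already for $D=|Ag|$: unwind a finite model of a CTL\* formula and give its levels to the agents in cyclic order. Strict alternation is the case $D=|Ag|=2$. ∎

### 3.3 Upper bound for balanced pairs

**Theorem 4.** *If $(\mathcal K,\mathcal C)$ is balanced, then $\mathrm{SAT}(\mathcal K,\mathcal C)$ is in 2EXPTIME.*

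We first show that a move can be handed over to any set of agents whose profile is at least as large.

**Lemma 3.** *Let $s$ be a state, and let $P$ be a nonempty set of agents with $prof(act(s))\subseteq prof(P)$. The actions and transitions at $s$ can be redefined so that only agents in $P$ are active, $Succ(s)$ is unchanged, and the forceable sets are unchanged for all obligations with a coalition in $\mathcal C$.*

*Proof.* The hypothesis says:

$$\text{a region that misses }P\text{ has no active agent in the old game.}\tag{$*$}$$

Enumerate $Succ(s)$ as $t_0,\dots,t_{m-1}$. A *proposal* is a pair $(A,d_A)$, where $A\in\mathcal C$, $A\cap P\neq\emptyset$, and $d_A$ is an old $A$-decision. In the new game, each agent in $P$ votes for one proposal or abstains, and also picks a number modulo $m$. A proposal $(A,d_A)$ is *adopted* if all agents in $A\cap P$ vote for it.

If two distinct proposals $(A,d_A)$ and $(A',d_{A'})$ are adopted, then $A\cap A'$ misses $P$. By $(*)$, their decisions agree on $A\cap A'$. Hence some old full decision extends the decisions of all adopted proposals. Let $Z\neq\emptyset$ be the set of successors reached by such full decisions, and let $i$ be the sum of the numbers modulo $m$. The new successor is $t_i$ if $t_i\in Z$, and the first member of $Z$ otherwise.

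We show that, for $A\in\mathcal C$, each set $out(s,d_A)$ of either game includes such a set of the other game. This gives the claim for positive and negative obligations. The case $A=\emptyset$ gives the claim about $Succ(s)$.

*From old to new.* Let $d_A$ be an old decision. If $A$ meets $P$, its members in $P$ vote for $(A,d_A)$, which ensures $Z\subseteq out(s,d_A)$. If $A$ misses $P$, then $out(s,d_A)=\{t_0,\dots,t_{m-1}\}$ by $(*)$, and there is nothing to prove.

*From new to old.* Let $e_A$ be a new decision. If $P\subseteq A$, then $(*)$ applies to $Ag\setminus A$, so in the old game $A$ can force any single successor.

Otherwise, let the agents in $P\setminus A$ abstain. Together with $e_A$, this determines the adopted proposals and the set $Z$. One agent in $P\setminus A$ can reach each member of $Z$ by varying its number. So all of $Z$ is possible under $e_A$.

Let $d$ be an old full decision that extends all adopted proposals, and let $d_A$ be its restriction to $A$. For each adopted $(A',d_{A'})$, the region $A'\setminus A$ misses $P$, so its agents are passive by $(*)$. Hence every full extension of $d_A$ extends all adopted proposals. Thus $out(s,d_A)\subseteq Z$. ∎

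*Proof of Theorem 4.* Let a $\mathcal K$-CGS satisfy $\Phi$. For each state $s$, choose a dominant set $P_s$ whose profile includes $prof(act(s))$, and apply Lemma 3. The action set can be kept finite, since the numbers of decisions and successors are bounded uniformly in $s$. By Fact 1 and induction on subformulas, the new structure satisfies $\Phi$.

As the pair is balanced, the schedule $turn(s)=P_s$ has delay $1$ for the family of all sides. So $\Phi$ holds in a $\mathcal K$-CGS iff it has a model with a $\mathcal K$-schedule of delay $1$ for the sides. Theorem 3 decides this in doubly exponential time. ∎

## 4 3EXPTIME-hardness for unbalanced pairs

**Theorem 5.** *If $(\mathcal K,\mathcal C)$ is not balanced, then $\mathrm{SAT}(\mathcal K,\mathcal C)$ is 3EXPTIME-hard under polynomial-time reductions.*

Fix a dominant set $P$, a side $B$ with $P\cap B=\emptyset$, and agents $e\in P$ and $b\in B$. The main example is that of two-player turn-based games, with $P=\{env\}$ and $B=\{sys\}$.

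The agents in $P$ will spell out the computations of a Turing machine while $B$ waits. They may stop at any point and claim that two cells in consecutive configurations violate the transition rule. Agent $b$ must then name a bit in which the addresses of the two cells differ. Since $B$ has made no earlier choice, it cannot avoid the challenge by moving into a more convenient copy of the computation.

**Keeping $B$ waiting.** Take a proposition $r_a$ for each $a\in P$, and define

$$can(A,a):=\langle\!\langle A\rangle\!\rangle\mathsf X r_a\wedge\langle\!\langle A\rangle\!\rangle\mathsf X\neg r_a,$$

$$\chi:=\bigwedge_{a\in P}\Big(\bigwedge_{A\in\mathcal C,\ a\in A}can(A,a)\ \wedge\bigwedge_{A\in\mathcal C,\ a\notin A}\neg can(A,a)\Big).$$

**Lemma 4.** *If a state $s$ of a $\mathcal K$-CGS satisfies $\chi$, then no agent of $B$ is active at $s$.*

*Proof.* Let $R$ be a region containing some $a\in P$, and suppose that $R$ misses $act(s)$.

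If $R=A\cap A'$, then $A$ has a decision forcing $r_a$, and $A'$ has a decision forcing $\neg r_a$. These decisions agree on $R$, so they have a common full extension. This is impossible.

If $R=A\setminus A'$, then every active member of $A$ belongs to $A'$. So $can(A,a)$ implies $can(A',a)$, contrary to $\chi$.

Thus $prof(P)\subseteq prof(act(s))$. Since $P$ is dominant and $act(s)\in\mathcal K$, the two profiles are equal. The region $B$ misses $P$, so it misses $act(s)$. ∎

Define $\mathsf Q\psi:=\langle\!\langle B\rangle\!\rangle\psi$ if $B\in\mathcal C$. Otherwise $Ag\setminus B\in\mathcal C$, and we define $\mathsf Q\psi:=\neg\langle\!\langle Ag\setminus B\rangle\!\rangle\neg\psi$.

**Lemma 5.**

1. *If $b$ has a strategy whose outcomes from $s$ all satisfy $\psi$, then $s$ satisfies $\mathsf Q\psi$.*
2. *Let $x_0\dots x_m$ be a track such that no agent of $B$ is active at $x_0,\dots,x_{m-1}$. If $x_0$ satisfies $\mathsf Q\psi$, then some play with prefix $x_0\dots x_m$ satisfies $\psi$.*

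*Proof.* Consider the first form of $\mathsf Q$. For (1), extend the strategy of $b$ to $B$ arbitrarily. For (2), every strategy of $B$ has an outcome with the given prefix.

Consider the second form. For (1), every strategy of $Ag\setminus B$ shares an outcome with the strategy of $b$. For (2), $Ag\setminus B$ has a strategy whose outcomes all have the given prefix, and one of these outcomes satisfies $\psi$. ∎

**Encoding of computations.** By [CKS81], each language in 3EXPTIME is accepted by an alternating Turing machine $\mathcal M$ in doubly exponential space. Fix $\mathcal M$ and a nonempty input $\alpha$. Choose $n\geq|\alpha|$, polynomial in $|\alpha|$, such that $\mathcal M$ stays within $L=2^N$ cells, where $N=2^n$.

We assume that each configuration $C$ has two successors $succ_0(C)$ and $succ_1(C)$, possibly equal. We also assume that every computation path reaches an accepting or a rejecting configuration, and that these configurations are their own successors.

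A set of reachable configurations is *closed* if it contains the initial configuration, no rejecting configuration, some successor of each of its members, and both successors of each universal member. Then $\mathcal M$ accepts $\alpha$ iff a closed set exists.

Configurations are words of length $L$ over a fixed alphabet $\Delta$, with the control state attached to the scanned cell. A *tile* is a triple $(u^-,u,u^+)$ with $u\in\Delta$ and $u^-,u^+\in\Delta\cup\{\bot\}$. Its *middle* is $u$. The tile of a cell consists of its content and the contents of its two neighbors, with $\bot$ at the borders. For $\gamma\in\{0,1\}$, there is a function $next_\gamma$ that maps the tile of each cell of a reachable configuration $C$ to the content of that cell in $succ_\gamma(C)$.

We use one proposition for each tile, and the propositions $main$, $bit$, $carry$, $dir$, $all$ and $c_1,\dots,c_n$. The last $n$ of these encode an *index* in $[0,N-1]$.

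The *code* of $(C,\gamma)$ consists of $L$ *blocks* of $N$ letters each. Counting from $0$, letter $i$ of block $h$ has index $i$ and contains:

- $main$ and the tile of cell $h$ of $C$;
- $bit$ iff bit $i$ of $h$ is $1$, where bit $0$ is the least significant;
- $carry$ iff bits $0,\dots,i-1$ of $h$ are all $1$;
- $dir$ iff $\gamma=1$, and $all$ iff $C$ is universal.

The number spelled by $bit$ in a block is its *address*. Let $max:=\bigwedge_kc_k$ and $end:=max\wedge carry\wedge bit$. Then $end$ holds exactly at the last letter of a code.

**Construction of the formula.** Let $\psi_{loc}$ be an LTL formula that states the following about an infinite word.

- **(L1)** The index starts at $0$ and increases by $1$ modulo $N$ at each step, which divides the word into blocks. The proposition $carry$ holds at the first position of each block. It holds at a later position of the block iff $carry\wedge bit$ held at the preceding position. The first block has address $0$.
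- **(L2)** Each position has exactly one tile. The tile is constant in each block, and its middle contains no rejecting state. The values of $dir$ and $all$ change only immediately after $end$. The proposition $all$ holds wherever the middle contains a universal state.
- **(L3)** The first tile has the form $(\bot,\cdot,\cdot)$. Let a block have tile $(u^-,u,u^+)$. If it finishes with $end$, then $u^+=\bot$ and the next block has a tile $(\bot,\cdot,\cdot)$. Otherwise, the next block has a tile $(u,u^+,\cdot)$.
- **(L4)** The middles of the first $|\alpha|$ blocks are the first $|\alpha|$ symbols of the initial configuration. The following middles are blank, up to and including the next block that finishes with $end$.

The formula $\psi_{loc}$ has polynomial size. The address of the first block is fixed by $\neg bit\ \mathsf U\,(max\wedge\neg bit)$. The other parts of (L1)–(L3) concern single positions or adjacent positions. For (L4), iterate the operator $\theta\mapsto\neg max\ \mathsf U\,(max\wedge\mathsf X\theta)$, which moves to the next block.

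The remaining checks are made on plays that begin in $main$ states and then leave them forever. On such a play, $last:=main\wedge\mathsf X\neg main$ holds at exactly one position $\ell$. We call the index at position $\ell+2$ the *selected index*. Define

$$fin(\theta):=\mathsf F(last\wedge\theta),\qquad eq:=\bigwedge_k\big(c_k\leftrightarrow fin(c_k)\big),\qquad sel:=\bigwedge_k\big(c_k\leftrightarrow fin(\mathsf{XX}c_k)\big).$$

Thus $eq$ says that the current index equals the index at $\ell$, and $sel$ says that it equals the selected index.

In explaining the next formulas, we assume that the index increases modulo $N$ up to position $\ell$. The first formula is

$$\psi_{inc}:=\big(eq\wedge\mathsf X(\neg eq\ \mathsf U\ last)\big)\rightarrow\big(fin(bit)\leftrightarrow(bit\oplus carry)\big),$$

where $\oplus$ is exclusive or. Its premise holds iff $\ell=N$, and its conclusion is the rule for binary increment. Next, let

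$$\begin{aligned}
pre&:=\textstyle\bigwedge_k\neg c_k\ \wedge\ fin(max)\ \wedge\ \big(\neg end\ \mathsf U\,(end\wedge\mathsf X(\neg end\ \mathsf U\ last))\big),\\
bad&:=\textstyle\bigvee\big(\lambda\wedge fin(\lambda'\wedge dir^{\gamma})\big),\\
left&:=\neg sel\ \mathsf U\,(sel\wedge bit),\\
right&:=\mathsf F\big(sel\wedge bit\wedge(\neg max\ \mathsf U\ last)\big),\\
\psi_{cell}&:=(pre\wedge bad)\rightarrow(left\oplus right).
\end{aligned}$$

The disjunction in $bad$ ranges over all tiles $\lambda,\lambda'$ and all $\gamma\in\{0,1\}$ such that the middle of $\lambda'$ differs from $next_\gamma(\lambda)$. Here $dir^1$ is $dir$ and $dir^0$ is $\neg dir$.

The formula $pre$ says that position $0$ begins a block, that position $\ell$ finishes a block, and that $end$ holds exactly once in $[0,\ell-1]$. In that case, if $i$ is the selected index, $left$ is bit $i$ of the address of the first block, and $right$ is bit $i$ of the address of the block that finishes at $\ell$. On a play that stays in $main$ forever, the premises of $\psi_{inc}$ and $\psi_{cell}$ are both false.

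Finally, let $branch:=(end\wedge all)\rightarrow\big(\mathsf{EX}(main\wedge dir)\wedge\mathsf{EX}(main\wedge\neg dir)\big)$, and

$$\begin{aligned}
\Phi_\alpha:={}&main\ \wedge\ \mathsf A\big((\mathsf G\,main)\rightarrow\psi_{loc}\big)\ \wedge\ \mathsf{AG}(\neg main\rightarrow\mathsf{AX}\neg main)\\
&\wedge\ \mathsf{AG}\Big(main\rightarrow\big(\chi\wedge\mathsf{EX}\,main\wedge\mathsf{EX}\neg main\wedge branch\wedge\mathsf Q(\psi_{inc}\wedge\psi_{cell})\big)\Big).
\end{aligned}$$

This formula uses only coalitions in $\mathcal C$ and is computable in polynomial time. Theorem 5 follows from the next two lemmas. A *main play* is a play from the initial state on which $main$ always holds.

**Lemma 6.** *If a $\mathcal K$-CGS satisfies $\Phi_\alpha$, then each main play spells a computation path of $\mathcal M$ on $\alpha$, and $\mathcal M$ accepts $\alpha$.*

*Proof.* Every $main$ state has a $main$ successor. So each track of $main$ states from the initial state extends to a main play. Let $x_0x_1\dots$ be a main play. It satisfies $\psi_{loc}$.

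Let $t\le t'$, and let $y$ be a successor of $x_{t'}$ that does not satisfy $main$. By Lemma 4, no agent of $B$ is active at $x_t,\dots,x_{t'}$. By Lemma 5(2),

$$\text{some play with prefix }x_t\dots x_{t'}\,y\text{ satisfies }\psi_{inc}\wedge\psi_{cell}.\tag{$**$}$$

This play never returns to $main$, so $\ell=t'-t$.

First apply $(**)$ with $t'=t+N$, for every $t$. Together with (L1), this shows that the addresses along the main play start at $0$ and increase by $1$ modulo $L$. Hence $end$ divides the play into *rows* of $L$ blocks. By (L3), row $j$ lists the tiles of a word $C_j\in\Delta^L$. By (L2), $dir$ has a constant value $\gamma_j$ on this row. By (L4), $C_0$ is the initial configuration.

Next, let $t$ be the first position of block $h$ in row $j$, and let $t'$ be the last position of block $h$ in row $j+1$. The play given by $(**)$ satisfies $pre$. The two addresses are equal, so $left\oplus right$ is false, whatever the selected index is. Therefore $bad$ is false. This holds for all $h$, so by induction on $j$ we obtain $C_{j+1}=succ_{\gamma_{j+1}}(C_j)$.

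Let $\mathcal W$ be the set of configurations that occur on main plays. It contains the initial configuration and a successor of each member. By (L2), it contains no rejecting configuration. If a row spells a universal configuration, its last state satisfies $end\wedge all$. By $branch$, there are main plays that continue from there with either value of $dir$, so both successors belong to $\mathcal W$. Thus $\mathcal W$ is closed. ∎

**Lemma 7.** *If $\mathcal M$ accepts $\alpha$, then some $\mathcal K$-CGS satisfies $\Phi_\alpha$.*

*Proof.* Let $\mathcal W$ be a closed set. A *location* is a triple $(C,\gamma,t)$ with $C\in\mathcal W$, $\gamma\in\{0,1\}$ and $t\in[0,LN-1]$. If $t<LN-1$, its only *continuation* is $(C,\gamma,t+1)$. Otherwise, its continuations are the locations $(succ_{\gamma'}(C),\gamma',0)$ with $succ_{\gamma'}(C)\in\mathcal W$.

The model has three kinds of states, where $H$ ranges over the subsets of $P$:

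- *main states* $((C,\gamma,t),H)$, labeled with letter $t$ of the code of $(C,\gamma)$ and with $r_a$ for $a\in H$;
- *challenge states* $(stop,H)$, labeled only with $r_a$ for $a\in H$;
- *sinks* $i\in[0,N-1]$, labeled only with the index $i$.

The initial state is $((C_0,0,0),\emptyset)$, where $C_0$ is the initial configuration. At a main state, each $a\in P$ decides whether it belongs to the next set $H$. In addition, $e$ chooses the first component of the next state, which is a continuation or $stop$. At a challenge state, $b$ chooses a sink. Each sink has only a self-loop. The sets of active agents are $P$, $\{b\}$ and $\emptyset$, so this is a $\mathcal K$-CGS.

At a main state, a coalition containing $a\in P$ can force either value of $r_a$, and a coalition without $a$ can force neither. So $\chi$ holds. Except for the $\mathsf Q$-formula, the other parts of $\Phi_\alpha$ hold by the definition of codes and because $\mathcal W$ is closed.

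For the $\mathsf Q$-formula, we use Lemma 5(1). Every play from a main state satisfies $\psi_{inc}$, because addresses increase modulo $L$. Suppose that such a play reaches a challenge state. The track so far determines the truth of $pre\wedge bad$. If it is false, $b$ chooses any sink.

If it is true, the first and the last block of the track lie in the codes of a configuration and of its successor in the recorded direction. Since $bad$ holds, they cannot describe the same cell. So their addresses differ in some bit $i$. Agent $b$ chooses sink $i$, and then $left\oplus right$ holds. This strategy enforces $\psi_{inc}\wedge\psi_{cell}$. ∎

The reduction also bounds the size of models from below.

**Corollary 3.** *Let $(\mathcal K,\mathcal C)$ be unbalanced. There are formulas $\Phi_m$ with coalitions in $\mathcal C$, of size polynomial in $m$, that hold in some $\mathcal K$-CGS but in none with fewer than $2^{2^{2^m}}$ states.*

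*Proof.* Let $\mathcal M$ be a deterministic machine that, on input $1^m$, marks off $2^{2^m}$ cells, counts through all binary words on them, and accepts. Take $\Phi_m=\Phi_{1^m}$, which has a model by Lemma 7.

In any $\mathcal K$-CGS satisfying $\Phi_m$, choose one $main$ successor for each $main$ state, and follow these choices from the initial state. On the resulting main play, each row is determined by its first state. By Lemma 6, the play has at least $2^{2^{2^m}}$ distinct rows. ∎

## 5 Conclusion

For a fixed set of at least two agents, deciding whether an ATL\* specification passes module checking for every open system is as hard as module checking itself. The cause is that a formula can keep a coalition waiting. Theorem 1 identifies the disciplines and vocabularies for which this costs an exponential, and Theorem 3 removes the cost when the waiting time is at most exponential. In particular, for two-player ATL\* satisfiability, turn-based games cannot be reduced in polynomial time either to concurrent games or to strictly alternating ones.

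We have not determined whether the dependence on $D$ in Theorem 3 is optimal. We also leave open the complexity of *reactive entailment*: whether every open system that passes one given specification also passes another.
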